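# On the Equivalence of the Laplace and Neural Tangent Kernels: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Geifman et al. proved that on the hypersphere the *Neural Tangent Kernel* (NTK) of a two-layer ReLU network with bias has the same Reproducing Kernel Hilbert Space (RKHS) as the Laplace kernel, and that this space is contained in the RKHS of every deeper network. Existing arguments rely on asymptotics of eigenvalues or on complex singularity analysis. Here we give a short proof that needs neither. We differentiate each kernel once and compare the result, coefficient by coefficient, with the series $(1-u)^{-1/2}$. Beyond calculus, the proof uses only Aronszajn's inclusion theorem, and it yields explicit constants that do not depend on the dimension. The same comparison recovers the decay rate of the eigenvalues and gives an elementary proof of Chen and Xu's theorem that the spaces coincide at every depth.

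## 1 Introduction

In the limit of infinite width, training a suitably scaled neural network amounts to kernel regression with its NTK [18]. The RKHS of this kernel therefore describes the functions that such a network can produce. For fully connected (FC) ReLU networks with bias, Geifman, Yadav, Kasten, Galun, Jacobs and Basri [16] related this space to a classical one. They showed that on the hypersphere $\mathbb S^{d-1}$ the two-layer NTK and the Laplace kernel have the same RKHS, and that adding layers cannot shrink it. Subsequent work showed that adding layers does not enlarge it either [5, 9].

The proofs we know of determine an asymptotic decay rate for each kernel and then observe that the rates agree. Most of the effort goes into finding these rates, although the theorem does not mention them. Can the kernels be compared directly?

In this paper we show that they can. Write $u=\mathbf x^T\mathbf z$ and

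$$w(u)=\frac1{\sqrt{1-u}},\qquad s(u)=1-\sqrt{1-u}.$$

Both functions have nonnegative Maclaurin coefficients, and

$$s\,w=w-1 .$$

Multiplying $w$ by any power of $s$ therefore increases none of its coefficients. The derivative of the Laplace kernel is a constant times $e^{cs}w$, so its coefficients are within constant factors of those of $w$. The derivative of the two-layer NTK has the same property, as can be read from the series of the arcsine. Kernels with comparable coefficients have the same RKHS.

The complete proof of the main theorem of [16] is in Appendices A–C. Appendix D is not needed for that theorem. It extends the method to the reverse inclusion for deep networks and to the eigenvalues.

## 2 Related Works

The original proof [16] expands both kernels in spherical harmonics. For NTK it imports the eigenvalue asymptotics of [3, 6]. For the Laplace kernel it computes a Fourier transform in $\mathbb R^d$, passes to the sphere by a theorem of [21], and estimates the resulting integrals of Bessel functions. The comparison with the Gaussian kernel uses the spectrum found in [19].

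Bietti and Bach [5] derive the eigenvalue decay of a zonal kernel from its expansions at $u=\pm1$. Their general theorem covers both kernels. It is proved by an asymptotic analysis of integrals against Legendre polynomials, and it requires expansions that may be differentiated. This approach was extended to many activations in [18]. Recent work identifies the RKHS with a Sobolev space on the cube [12] and on Lipschitz domains [13], again by passing through the sphere.

The work closest to ours is that of Chen and Xu [9], and **the idea of combining Aronszajn's theorem with a comparison of Maclaurin coefficients is taken from their paper**. They continue both kernels to the complex plane and apply the transfer theorem of singularity analysis [15]. This shows that the RKHS of the deep NTK is contained in that of the Laplace kernel. For the other inclusion they cite [16]. Power series of neural kernels also appear in [11, 20]. In particular, [20] shows that the two-layer coefficients, with random biases, are of order $n^{-3/2}$. Combining such a computation with [9] avoids spherical harmonics, but still uses the transfer theorem. Our contribution is to replace the asymptotic analysis by direct inequalities that hold for every coefficient.

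Several of our ingredients are classical. The positivity in Lemma 1 is the easy direction of Schoenberg's theorem [23]. The identity $sw=w-1$ is the renewal equation for returns of the simple random walk [14, Ch. XIII]. The coefficients of the Laplace kernel can be expressed by Bessel polynomials [8], though we do not need this. Our reference kernel $1+s$ is an affine function of the Euclidean distance, and such kernels are well studied on the sphere [4, 7]. Finally, part 2 of Theorem 1 is a coefficient version of the argument for depth in [16].

## 3 NTK vs. the Exponential Kernels

Throughout, $d\ge2$, $\mathbf x,\mathbf z\in\mathbb S^{d-1}$ and $u=\mathbf x^T\mathbf z$. We identify a function $f(u)$ with the kernel $f(\mathbf x^T\mathbf z)$. Since $\|\mathbf x-\mathbf z\|^2=2(1-u)$, the Laplace and Gaussian kernels of arbitrary widths are

$$K^{\rm Lap}(u)=e^{-c\sqrt{1-u}},\qquad K^{\rm Gauss}(u)=e^{-a(1-u)},\qquad a,c>0 .$$

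We write $K_L$ for the NTK of an FC ReLU network with $L$ layers, whose biases are scaled by $\beta>0$ and initialized at zero. Its definition is recalled in Appendix A. The corresponding RKHSs are $\mathcal H^{\rm Lap}$, $\mathcal H^{\rm Gauss}$ and $\mathcal H^{\mathrm{FC}_\beta(L)}$. Our goal is the main result of [16],

$$\mathcal H^{\rm Gauss}\subsetneq\mathcal H^{\rm Lap}=\mathcal H^{\mathrm{FC}_\beta(2)}\subseteq\mathcal H^{\mathrm{FC}_\beta(L)} .$$

We first introduce an order on power series. We then compare NTK and the Laplace kernel, in turn, with a single reference kernel. All proofs are given in the appendices.

### 3.1 Preliminaries

A symmetric kernel is called positive definite if all its Gram matrices are positive semidefinite. We use one standard fact about such kernels.

**Aronszajn's inclusion theorem** ([1]; [22, Thm. 2.17]). *Let $K,\tilde K$ be positive definite kernels on the same set. Then $\mathcal H_K\subseteq\mathcal H_{\tilde K}$ if and only if $C\tilde K-K$ is positive definite for some $C>0$. In that case $\|\varphi\|_{\mathcal H_{\tilde K}}^2\le C\|\varphi\|_{\mathcal H_K}^2$ for all $\varphi\in\mathcal H_K$.*

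**Coefficient order.** For power series $f=\sum f_nu^n$ and $g=\sum g_nu^n$ that converge on $(-1,1)$, write $f\preceq g$ if $f_n\le g_n$ for all $n$. This order is preserved by addition, by integration from $0$, and by multiplication by any $h\succeq0$. It is also preserved by substituting $h(u)$ for $u$, provided that $h\succeq0$ and $h<1$ on $[0,1)$, since the resulting double series converge absolutely.

**Lemma 1.** *Let $f,g$ be continuous on $[-1,1]$ and satisfy $0\preceq f\preceq Cg$ with $C>0$. Then $f$, $g$ and $Cg-f$ are positive definite kernels on $\mathbb S^{d-1}$. Consequently $\mathcal H_f\subseteq\mathcal H_g$, and $\|\varphi\|^2_{\mathcal H_g}\le C\|\varphi\|^2_{\mathcal H_f}$ for all $\varphi\in\mathcal H_f$.*

**The reference kernel.** The binomial series $w=(1-u)^{-1/2}=\sum w_nu^n$ has $w_0=1$ and $w_{n+1}/w_n=(2n+1)/(2n+2)$. Thus $w_n$ is positive and decreasing, while $(n+1)w_n$ is nondecreasing. Since $n+1\le2(\lfloor n/2\rfloor+1)$, it follows that

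$$w_n\le w_{\lfloor n/2\rfloor}\le2w_n . \tag{1}$$

The function $s=1-\sqrt{1-u}$ has $s(0)=0$ and $s'=w/2$, so $s\succeq0$. From $sw=w-1\preceq w$ we get by induction

$$0\preceq s^jw\preceq w\qquad\text{for all } j\ge0 . \tag{2}$$

Our reference kernel is

$$q=1+s=2-\frac{\|\mathbf x-\mathbf z\|}{\sqrt2}.$$

### 3.2 NTK in $\mathbb S^{d-1}$

We begin with the two-layer kernel and the effect of adding a layer.

**Theorem 1.** *Let $\beta>0$, $C_1=\min(1,\beta^2)/\pi$ and $C_2=4(1+\beta^2)$. Then*

1. $C_1\,q\preceq K_2\preceq C_2\,q$, *and*
2. $0\preceq K_L\preceq2K_{L+1}$ *for all $L\ge1$.*

The reason for part 1 is that the $n$th coefficient of $K_2'$ equals $w_{\lfloor n/2\rfloor}$ up to a factor bounded above and below. The weights supply the odd coefficients and the bias supplies the even ones. Part 2 is read directly from the recursive definition.

### 3.3 NTK vs. exponential kernels in $\mathbb S^{d-1}$

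The Laplace kernel satisfies bounds of the same form.

**Theorem 2.** *Let $c>0$, $B_1=e^{-c}\min(1,c)$ and $B_2=\max(1,c)$. Then*

$$B_1\,q\preceq K^{\rm Lap}\preceq B_2\,q .$$

The proof applies (2) to each term of the exponential series. Together, the two theorems give the main result.

**Theorem 3.** *For all $d\ge2$, $L\ge2$ and $a,c,\beta>0$, on $\mathbb S^{d-1}$,*

$$\mathcal H^{\rm Gauss}\subsetneq\mathcal H^{\rm Lap}=\mathcal H^{\mathrm{FC}_\beta(2)}\subseteq\mathcal H^{\mathrm{FC}_\beta(L)} .$$

*Moreover, every $\varphi\in\mathcal H^{\rm Lap}$ satisfies*

$$\frac{B_1}{C_2}\,\|\varphi\|^2_{\mathcal H^{\rm Lap}}\le\|\varphi\|^2_{\mathcal H^{\mathrm{FC}_\beta(2)}}\le\frac{B_2}{C_1}\,\|\varphi\|^2_{\mathcal H^{\rm Lap}} .$$

The constants involve neither the dimension nor a distribution of the data. In particular, by Lemma 1, on any dataset in any $\mathbb S^{d-1}$ the Gram matrix of $K_2$ lies between $C_1/B_2$ and $C_2/B_1$ times that of $K^{\rm Lap}$ in the semidefinite order.

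### 3.4 Deep networks and eigenvalue decay

The same tools give two further known results. The first was proved in [9] by singularity analysis of the iterated kernel; see also [5].

**Theorem 4.** *For every $L\ge2$ and $\beta>0$ there is a constant $C$ such that $K_L\preceq Cq$. Consequently $\mathcal H^{\mathrm{FC}_\beta(L)}=\mathcal H^{\rm Lap}$.*

The proof uses (2) once more, to show that passing through one layer enlarges the coefficients of $q$ by at most a constant factor.

The second result contains the spectral estimates from which [16] deduces its theorem. Here they follow from our comparison and one Beta integral.

**Corollary 1.** *Let $K$ be $K^{\rm Lap}$, or $K_L$ with $L\ge2$ and $\beta>0$. Under the uniform measure, the eigenvalue $\lambda_k$ of $K$ on spherical harmonics of degree $k$ is positive for all $k\ge0$, and $\lambda_k=\Theta(k^{-d})$.*

## 4 Conclusions

The two-layer NTK and the Laplace kernel share an RKHS because the derivative of each is comparable, term by term, with $(1-u)^{-1/2}$. Checking this takes only the inequalities (1) and (2), and the same inequalities handle networks of any depth. We have not tried to optimize the dependence of the constants on the depth.

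## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

[2] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[3] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

[4] B. J. C. Baxter and S. Hubbert. Radial basis functions for the sphere. In *Recent Progress in Multivariate Approximation*. Birkhäuser, 2001.

[5] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021. arXiv:2009.14397.

[6] A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

[7] J. S. Brauchart and J. Dick. A simple proof of Stolarsky's invariance principle. *Proc. Amer. Math. Soc.*, 141, 2013.

[8] L. Carlitz. A note on the Bessel polynomials. *Duke Math. J.*, 24, 1957.

[9] L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021. arXiv:2009.10683.

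[10] Y. Cho and L. K. Saul. Kernel methods for deep learning. *NIPS*, 2009.

[11] A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NIPS*, 2016.

[12] R. Ding, Y. He and Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.

[13] F. El Khoury, E. Pauwels, S. Vaiter and M. Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026.

[14] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[15] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[16] A. Geifman, A. Yadav, Y. Kasten, M. Galun, D. Jacobs and R. Basri. On the similarity between the Laplace and neural tangent kernels. *NeurIPS*, 2020. arXiv:2007.01580.

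[17] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[18] D. Holzmüller and M. D. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*, 2026. arXiv:2506.22429.

[19] H. Q. Minh, P. Niyogi and Y. Yao. Mercer's theorem, feature maps, and smoothing. *COLT*, 2006.

[20] M. Murray, H. Jin, B. Bowman and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *ICLR*, 2023. arXiv:2211.07844.

[21] F. J. Narcowich and J. D. Ward. Scattered data interpolation on spheres: error estimates and locally supported basis functions. *SIAM J. Math. Anal.*, 33(6):1393–1410, 2002.

[22] S. Saitoh and Y. Sawano. *Theory of Reproducing Kernels and Applications*. Springer, 2016.

[23] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 9:96–108, 1942.

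## A Formulas for NTK

The NTK and its link to training are due to Jacot, Gabriel and Hongler [17]. For ReLU networks it is built from the arc-cosine kernels [10],

$$\kappa_0(u)=\frac12+\frac{\arcsin u}{\pi},\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$

We use the definition with zero-initialized bias from [16, App. A]. Because $\kappa_1(1)=1$, its normalizing factors all equal $1$ on the sphere. It then reads $\Sigma^{(0)}=u$, $K_1=u+\beta^2$, and for $L\ge1$

$$\Sigma^{(L)}=\kappa_1\circ\Sigma^{(L-1)},\qquad K_{L+1}=K_L\cdot\big(\kappa_0\circ\Sigma^{(L-1)}\big)+\Sigma^{(L)}+\beta^2 . \tag{3}$$

All these functions are continuous on $[-1,1]$. Direct calculation gives

$$\kappa_0'(u)=\frac{w(u^2)}{\pi},\qquad \kappa_1'=\kappa_0,\qquad \kappa_0(0)=\frac12,\qquad \kappa_1(0)=\frac1\pi . \tag{4}$$

Hence $\kappa_0\succeq\frac12$ and $\kappa_1\succeq0$, and $\kappa_1<\kappa_1(1)=1$ on $[0,1)$. By induction, $\Sigma^{(L)}\succeq0$ and $\Sigma^{(L)}<1$ on $[0,1)$. Substituting $\Sigma^{(L)}$ for $u$ therefore preserves the order $\preceq$.

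## B NTK on $\mathbb S^{d-1}$

**Proof of Lemma 1.** Let $h$ be any of $f$, $g$ and $Cg-f$, so that $h\succeq0$. Letting $u\uparrow1$ gives $\sum h_n=h(1)<\infty$, so the series represents $h$ on all of $[-1,1]$. Therefore

$$h(\mathbf x^T\mathbf z)=\sum_{n\ge0} h_n\langle\mathbf x^{\otimes n},\mathbf z^{\otimes n}\rangle$$

is positive definite. The remaining claims follow from Aronszajn's theorem. ∎

**Proof of Theorem 1.** *Part 1.* By (3), $K_2=(u+\beta^2)\kappa_0+\kappa_1+\beta^2$. By (4),

$$\pi K_2'=(u+\beta^2)\,w(u^2)+2\pi\kappa_0=\pi+\sum_{m\ge0}w_m\left[\beta^2u^{2m}+\Big(1+\frac2{2m+1}\Big)u^{2m+1}\right].$$

The $n$th coefficient is $w_{\lfloor n/2\rfloor}$ times a number between $\min(1,\beta^2)$ and $\pi+\beta^2$. So (1) gives

$$C_1w\preceq K_2'\preceq\tfrac12C_2w .$$

The constant term $K_2(0)=\frac1\pi+\frac32\beta^2$ lies between $C_1$ and $C_2$. Integrating, with $w=2s'$, we obtain $C_1(1+s)\preceq K_2\preceq C_2(1+s)$.

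*Part 2.* We have $K_1\succeq0$, $\kappa_0\circ\Sigma^{(L-1)}\succeq\frac12$ and $\Sigma^{(L)}\succeq0$. By induction, (3) gives $K_{L+1}\succeq\frac12K_L\succeq0$. ∎

## C Laplace Kernel in $\mathbb S^{d-1}$

**Proof of Theorem 2.** Since $K^{\rm Lap}=e^{-c}e^{cs}$ and $s'=w/2$,

$$(K^{\rm Lap})'=\frac c2\,e^{-c}\sum_{j\ge0}\frac{c^j}{j!}\,s^jw .$$

The term with $j=0$ is $w$, so by (2) the sum lies between $w$ and $e^cw$ in the order $\preceq$. Integrating from $K^{\rm Lap}(0)=e^{-c}$ gives

$$e^{-c}(1+cs)\preceq K^{\rm Lap}\preceq e^{-c}+cs ,$$

which implies the stated bounds. ∎

### C.1 Proof of main theorem

**Proof of Theorem 3.** By Theorems 1 and 2,

$$0\preceq K^{\rm Lap}\preceq\frac{B_2}{C_1}K_2,\qquad 0\preceq K_2\preceq\frac{C_2}{B_1}K^{\rm Lap},\qquad K_2\preceq2^{L-2}K_L .$$

Lemma 1 now gives $\mathcal H^{\rm Lap}=\mathcal H^{\mathrm{FC}_\beta(2)}\subseteq\mathcal H^{\mathrm{FC}_\beta(L)}$, together with the norm inequalities.

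It remains to treat the Gaussian kernel. Since $0\preceq u\preceq2s$, we have $0\preceq K^{\rm Gauss}=e^{-a}e^{au}\preceq e^{-a}e^{2as}$. The right side is a multiple of the Laplace kernel with parameter $2a$. Theorem 2 and Lemma 1 thus give $\mathcal H^{\rm Gauss}\subseteq\mathcal H_q=\mathcal H^{\rm Lap}$.

If these spaces were equal, Aronszajn's theorem would make $CK^{\rm Gauss}-K^{\rm Lap}$ positive definite for some $C$. Testing it with weights $1,-1$ at two points with $\mathbf x^T\mathbf z=1-t$ would give $1-e^{-c\sqrt t}\le C(1-e^{-at})$. This fails for small $t>0$. ∎

## D Deep Networks and Eigenvalues

### D.1 The reverse inclusion

We first prove a supporting lemma on the effect of a single layer.

**Lemma 2.** *We have $\kappa_0\preceq2q$ and $q\circ\kappa_1\preceq10\,q$.*

**Proof.** By (1) and (4), $\kappa_0'\preceq\frac2\pi w$, so $\kappa_0\preceq\frac12+\frac4\pi s\preceq2q$. By (2) we also get $\kappa_0w\preceq(\frac12+\frac4\pi)w\preceq2w$.

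Write $\kappa_1=\sum p_ju^j$. By (4), for $j\ge2$ we have $p_j=\frac{w_{j/2-1}}{\pi j(j-1)}$ if $j$ is even, and $p_j=0$ if $j$ is odd. Since $\sum p_j=\kappa_1(1)=1$,

$$\frac{1-\kappa_1}{1-u}=\alpha+\rho,\qquad \alpha=1-\frac1\pi,\qquad \rho=\sum_{n\ge1}\rho_nu^n,\qquad \rho_n=\sum_{j>n}p_j .$$

For even $j>n\ge1$ we have $w_{j/2-1}\le w_{\lfloor n/2\rfloor}\le2w_n$ and $\frac1{j(j-1)}\le\frac1{2j-3}-\frac1{2j+1}$. The sum over even $j$ telescopes, so

$$0\le\rho_n\le\frac2\pi\cdot\frac{w_n}{2n-1}=\frac2\pi\cdot\frac{w_{n-1}}{2n}=\frac2\pi\,s_n .$$

Thus $0\preceq\rho\preceq\frac2\pi s$, and (2) gives $0\preceq\rho^jw\preceq(2/\pi)^jw$. As $2/\pi<\alpha$, the following binomial expansion converges absolutely on $(-1,1)$:

$$w\circ\kappa_1=\frac{w}{\sqrt{\alpha+\rho}}=\sum_{j\ge0}\frac{(-1)^jw_j}{\alpha^{j+1/2}}\,\rho^jw\ \preceq\ \sum_{j\ge0}\frac{w_j\,(2/\pi)^j}{\alpha^{j+1/2}}\,w=\frac{w}{\sqrt{1-3/\pi}}\preceq5w .$$

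Consequently,

$$(q\circ\kappa_1)'=\tfrac12\,\kappa_0\cdot(w\circ\kappa_1)\preceq\tfrac52\,\kappa_0w\preceq5w=10\,q' .$$

Since $q(\kappa_1(0))\le2\le10\,q(0)$, integration completes the proof. ∎

**Proof of Theorem 4.** Substituting $\Sigma^{(L-1)}$ into Lemma 2 gives $q\circ\Sigma^{(L)}\preceq10\,q\circ\Sigma^{(L-1)}$. Hence $q\circ\Sigma^{(L)}\preceq10^Lq$ for all $L\ge0$. Since $u\preceq2q$ and $\kappa_0\preceq2q$, it follows that

$$\Sigma^{(L)}\preceq2\cdot10^Lq,\qquad \kappa_0\circ\Sigma^{(L)}\preceq2\cdot10^Lq .$$

Consider the class of series $f$ with $0\preceq f\preceq Cq$ for some $C$. It contains these two series, as well as $K_1$ and $\beta^2$. It is closed under sums, and also under products, because $q^2=4q-3-u\preceq4q$. By (3) it contains every $K_L$.

Lemma 1 and Theorem 2 now give $\mathcal H^{\mathrm{FC}_\beta(L)}\subseteq\mathcal H_q=\mathcal H^{\rm Lap}$. Theorem 3 gives the opposite inclusion. ∎

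### D.2 The decay rate of the eigenvalues

**Proof of Corollary 1.** We use the Funk–Hecke and Rodrigues formulas [2, Ch. 2]. Together they state that, for $f$ continuous on $[-1,1]$, the spherical harmonics of degree $k$ are eigenfunctions of $f(\mathbf x^T\mathbf z)$ with eigenvalue

$$\lambda_k(f)=\frac{(-1)^kA_d}{2^k\,\Gamma\!\left(k+\frac{d-1}2\right)}\int_{-1}^1f(u)\,\frac{\mathrm d^k}{\mathrm du^k}(1-u^2)^{k+\frac{d-3}2}\,\mathrm du ,$$

where $A_d>0$ depends only on $d$.

A continuous positive definite kernel has nonnegative eigenvalues. By Lemma 1 and Theorems 1, 2 and 4, $\lambda_k(K)$ therefore lies between two positive multiples of $\lambda_k(q)$, with constants independent of $k$. It remains to compute $\lambda_k(q)$, which is a classical calculation (cf. [4]).

Since $q>0$, we have $\lambda_0(q)>0$. For $k\ge1$,

$$q^{(k)}(u)=\frac{\Gamma(k-\frac12)}{2\sqrt\pi}\,(1-u)^{\frac12-k}.$$

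Integrate by parts $k$ times. The boundary terms are $O\big((1-u^2)^{(d-1)/2}\big)$ and so vanish. What remains is the Beta integral

$$\int_{-1}^1(1-u)^{\frac d2-1}(1+u)^{k+\frac{d-3}2}\,\mathrm du=2^{k+d-\frac32}\,\frac{\Gamma(\frac d2)\,\Gamma(k+\frac{d-1}2)}{\Gamma(k+d-\frac12)} .$$

Hence, with $A_d'>0$ depending only on $d$,

$$\lambda_k(q)=A_d'\,\frac{\Gamma(k-\frac12)}{\Gamma(k+d-\frac12)}=\frac{A_d'}{(k-\frac12)(k+\frac12)\cdots(k+d-\frac32)} .$$

The denominator has $d$ positive factors, so $\lambda_k(q)$ is positive and of order $k^{-d}$. ∎
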